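\documentclass{article}

\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath, amssymb, amsfonts, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\calH}{\mathcal H}
\newcommand{\calX}{\mathcal X}
\newcommand{\rms}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}

\begin{document}

\title{A Short Proof of the Bias and Variance Theorems\\
for Bias Corrected Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu introduced bias corrected versions of ridge regression and of the
regularization kernel network, found their asymptotic bias, and bounded their
variance. We derive these results from one deterministic inequality, which
compares the estimators built from two measures. The probabilistic input
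consists of the variance of a sample mean and the symmetry of the sample.
In the kernel case the proof improves the variance bound from
$O(n^{-3/2}\lambda^{-2})$ to $O(n^{-1}\lambda^{-1})$ in the range of
parameters considered by Wu, and needs only a second moment of the response.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When data arrive in blocks, or are too large for one machine, a common strategy
is to fit a model on each block and average the fits. Averaging $m$ independent
fits divides the variance by $m$ and leaves the bias as it was. To judge an
algorithm for this purpose one therefore has to know its bias and its variance
separately.

We consider regression from independent copies $(\bx_i,y_i)$, $i=1,\ldots,n$,
of a pair $(\bx,y)\in\RR^p\times\RR$, with target $f^*(\bx)=\bE[y|\bx]$.
Wu \cite{wu} corrected ridge regression and the regularization kernel network
by subtracting a plug-in estimate of their bias. The main theorem
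\cite[Theorem 7]{wu} concerns the corrected kernel estimator. It gives the
limit of its mean, its asymptotic bias, and a bound on its $L^2$ variance.
Theorem 2 of that paper is the linear counterpart, and Theorems 1 and 6 treat
the uncorrected estimators.

The hard part is the variance in the kernel case. It is measured in the norm of
the population, whereas the equation defining the estimator controls the norm
of the sample. In \cite{wu} the two are connected through the concentration of
the empirical integral operator. The argument uses seven lemmas, among them a
Bennett inequality in Hilbert space, its application to Hilbert--Schmidt
operators, and a formula for integrating tails. It also needs two
three-term expansions involving squared resolvents.

The proof given here uses none of these, and it never estimates the distance
between two operators. It has a single lemma, obtained by subtracting two
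normal equations, and applies it twice. Comparing the sample with the
population bounds the error in the kernel norm and at a sample point.
Comparing the sample with itself, one observation removed, shows that the error
at a new point is nearly the same. The argument covers both kernel theorems and
the corrections of all orders at once, and one application of the same lemma
gives both linear theorems.

We state the linear result in Section \ref{sec:rr} and prove it, together with
the lemma, in Section \ref{sec:pf1}. The main theorem is stated in
Section \ref{sec:rkn} and proved in Section \ref{sec:pf2}.
Section \ref{sec:conclusion} discusses the sharpness of the variance bound.

\subsection{Related Work}

The corrected estimator is the second step of iterated Tikhonov regularization
\cite{king}, that is, of the proximal point method. See \cite{beugnot} for a
statistical analysis of this method that also proceeds by recursion over the
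steps. For one step, the identity behind our lemma is the one used by Smale and
Zhou \cite{smale}, and again in \cite{wu}, to compare the sample with the
population. Bounds on the change of a regularized solution under a general
change of measure can be found in \cite[Chapter 5]{steinwart}. The passage from
a sample point to a new point by deleting an observation is the leave one out
method of Bousquet and Elisseeff \cite{bousquet} and Zhang \cite{zhang}.
In particular, the idea of bounding the effect of a deletion by the residual at
the deleted point is taken from \cite{zhang}.

The closest later work is that of Sun and Wu \cite{sun}. They write the
corrected estimator as a Tikhonov scheme with a recentered penalty, as we do in
\eqref{eq:prox}, and give a leave one out analysis of it for noise of finite
variance. Guo, Shi and Wu \cite{guo} had analyzed the same estimator with
integral operators. The main theorems of both papers bound the distance to
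$f^*$ under a source condition. These bounds include an approximation error,
so they do not give the variance estimate of \cite{wu} or the limit of the mean
for fixed $\lambda$. Mourtada and Rosasco \cite{mourtada} gave an elementary
risk bound for uncorrected ridge regression in a well specified model, using
exchangeability, the Sherman--Morrison formula and operator convexity.

Our contribution is the way the known ingredients are put together. We apply the
leave one out step to the difference between the estimator and its population
version, instead of to the risk, and we get both estimates needed for this from
the same inequality. No approximation error or source condition then appears.
No result of the works just cited is assumed in the proofs.

\section{Bias and variance for ridge regression}
\label{sec:rr}

Suppose $y=\bw^\top\bx+\beta+\epsilon$ with $\bE[\epsilon|\bx]=0$. Write
$\bar\bx$ and $\bar y$ for the sample means and
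$\hat\Sigma=\frac1n\sum_{i=1}^n(\bx_i-\bar\bx)(\bx_i-\bar\bx)^\top$. For
$\lambda>0$ the ridge estimator of $\bw$ is
$$\hat\bw=(\lambda I+\hat\Sigma)^{-1}\,
\frac1n\sum_{i=1}^n(y_i-\bar y)(\bx_i-\bar\bx).$$
Set $\hat\bw_0=0$ and
$$\hat\bw_k=\hat\bw+\lambda(\lambda I+\hat\Sigma)^{-1}\hat\bw_{k-1},
\qquad k\ge1.$$
Then $\hat\bw_1=\hat\bw$, and $\hat\bw_2$ is the corrected estimator
$\hat\bw^\sharp$ of \cite{wu}. The later terms are the higher order corrections
defined at the end of that paper. We measure bias and variance by
$$b_k(n,\lambda)=\|\bE[\hat\bw_k]-\bw\|,\qquad
v_k(n,\lambda)=\bE\left[\|\hat\bw_k-\bE[\hat\bw_k]\|^2\right].$$
Let $\Sigma$ be the covariance matrix of $\bx$, with eigenvalues $\sigma_i$ and
orthonormal eigenvectors $\bv_i$.

\begin{theorem}\label{thm:rr}
Suppose $\|\bx-\bE[\bx]\|\le\kappa$ almost surely and
$\operatorname{Var}(y)\le M^2$. For every $\lambda>0$ and $k\ge1$ the following
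hold.
\begin{enumerate}
\item[{\rm(i)}] As $n\to\infty$, $\bE[\hat\bw_k]$ tends to
$\bw_k=\bw-\lambda^k(\lambda I+\Sigma)^{-k}\bw$.
\item[{\rm(ii)}] For $\bw=\sum_{i=1}^p c_i\bv_i$ we have
$$\lim_{n\to\infty}b_k(n,\lambda)
=\sqrt{\sum_{i=1}^p\frac{\lambda^{2k}c_i^2}{(\lambda+\sigma_i)^{2k}}}.$$
\item[{\rm(iii)}] For every $n\ge1$,
$v_k(n,\lambda)\le\dfrac{4k^2\kappa^2M^2}{n\lambda^2}$.
\end{enumerate}
\end{theorem}

Such $\kappa$ and $M$ exist whenever $\bx$ is bounded and
$\bE[\epsilon^2]<\infty$. Since $\bw_1=(\lambda I+\Sigma)^{-1}\Sigma\bw$ and
$\bw_2=(\lambda I+\Sigma)^{-2}(2\lambda I+\Sigma)\Sigma\bw$, the cases $k=1$
and $k=2$ give Theorems 1 and 2 of \cite{wu}.

\section{Proof of Theorem \ref{thm:rr}}
\label{sec:pf1}

We begin with the material common to both theorems. For a random variable
$\xi$ with values in a separable Hilbert space $\calH$, possibly $\RR$, let
$\rms{\xi}=(\bE\|\xi\|^2)^{1/2}$. This is a norm. If $h\in\calH$ is
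deterministic and $\xi_1,\ldots,\xi_n$ are independent copies of $\xi$, then
expanding the squares gives
\begin{gather}
\rms{\xi-\bE[\xi]}^2+\|\bE[\xi]-h\|^2=\rms{\xi-h}^2,\label{eq:bv}\\
\rms{\frac1n\sum_{i=1}^n\xi_i-\bE[\xi]}
=\frac{\rms{\xi-\bE[\xi]}}{\sqrt n}\le\frac{\rms{\xi}}{\sqrt n}.
\label{eq:mean}
\end{gather}

By a \emph{measure} we mean a finite nonnegative Borel measure $\mu$ on pairs
$(u,t)\in\calH\times\RR$ under which $u$ is essentially bounded and $t$ is
square integrable. Its total mass need not be one. For $f\in\calH$ put
$$A_\mu f=\lambda f+\int\langle f,u\rangle u\,d\mu,\qquad
G_\mu(f)=\int(t-\langle f,u\rangle)u\,d\mu.$$
The operator $A_\mu$ is bounded and self-adjoint with $A_\mu\ge\lambda I$, so
it is invertible. Expanding $\|A_\mu f\|^2$ and dropping a square, we get
\begin{equation}\label{eq:A}
\lambda^2\|f\|^2+2\lambda\int\langle f,u\rangle^2d\mu\le\|A_\mu f\|^2.
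\end{equation}

Define $f_0^\mu=0$ and
\begin{equation}\label{eq:prox}
f_k^\mu=\arg\min_{f\in\calH}\left\{\int(t-\langle f,u\rangle)^2d\mu
+\lambda\|f-f_{k-1}^\mu\|^2\right\}.
\end{equation}
The normal equation of this strongly convex quadratic problem is
\begin{equation}\label{eq:normal}
\lambda(f_k^\mu-f_{k-1}^\mu)=G_\mu(f_k^\mu),\qquad\hbox{that is,}\qquad
A_\mu f_k^\mu=\int tu\,d\mu+\lambda f_{k-1}^\mu.
\end{equation}
Since $f=f_{k-1}^\mu$ is a competitor in \eqref{eq:prox}, no step increases the
squared residual. Hence
\begin{equation}\label{eq:res}
\int(t-\langle f_k^\mu,u\rangle)^2d\mu\le\int t^2d\mu\qquad\hbox{for all }k.
\end{equation}

\begin{lemma}\label{lem:compare}
For any two measures $\mu$ and $\nu$,
$$\|A_\nu(f_k^\nu-f_k^\mu)\|\le
\sum_{j=1}^k\|G_\nu(f_j^\mu)-G_\mu(f_j^\mu)\|.$$
\end{lemma}

\begin{proof}
Let $e_j=f_j^\nu-f_j^\mu$. By \eqref{eq:normal},
$\lambda(e_j-e_{j-1})=G_\nu(f_j^\nu)-G_\mu(f_j^\mu)$. Substituting
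$G_\nu(f_j^\nu)=G_\nu(f_j^\mu)-\int\langle e_j,u\rangle u\,d\nu$ gives
$$A_\nu e_j=\lambda e_{j-1}+G_\nu(f_j^\mu)-G_\mu(f_j^\mu).$$
Since $\lambda\|e_{j-1}\|\le\|A_\nu e_{j-1}\|$ by \eqref{eq:A}, and $e_0=0$,
the claim follows by induction.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rr}]
Take $\calH=\RR^p$. Let $\mu$ be the common law of the pairs
$(u_i,t_i)=(\bx_i-\bE[\bx],\,y_i-\bE[y])$, and let $\nu$ put mass $\frac1n$ on
each pair $(\bx_i-\bar\bx,\,y_i-\bar y)$. Then $A_\mu=\lambda I+\Sigma$,
$A_\nu=\lambda I+\hat\Sigma$ and $\int tu\,d\mu=\Sigma\bw$. So
\eqref{eq:normal} gives $f_j^\mu=\bw_j$ and $f_j^\nu=\hat\bw_j$.

Fix $j$ and let $r_i=t_i-\bw_j^\top u_i$. These variables are independent and
centered, and $\rms{r_i}\le M$ by \eqref{eq:res}. With bars denoting sample
means,
$$G_\nu(\bw_j)-G_\mu(\bw_j)
=\left(\frac1n\sum_{i=1}^n r_iu_i-\bE[r_1u_1]\right)-\bar r\,\bar u.$$
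As $\|u_i\|\le\kappa$ and $\|\bar u\|\le\kappa$, each of the two terms has
$\rms{\,\cdot\,}$-norm at most $\kappa M/\sqrt n$ by \eqref{eq:mean}.
Lemma \ref{lem:compare} and \eqref{eq:A} now yield
$$\rms{\hat\bw_k-\bw_k}\le\frac{2k\kappa M}{\lambda\sqrt n}.$$
By \eqref{eq:bv} this proves both (i) and (iii). Part (ii) follows from (i) on
expanding $\bw_k-\bw$ in the basis $\{\bv_i\}$.
\end{proof}

\section{Bias and variance for regularization kernel network}
\label{sec:rkn}

Let $\bx$ take values in $\calX\subset\RR^p$, and let $K$ be a continuous,
symmetric, positive semidefinite kernel on $\calX$. Its reproducing kernel
Hilbert space $\calH_K$ is separable. With $K_\bx=K(\bx,\cdot)$ and
$\kappa=\sup_{\bx\in\calX}\sqrt{K(\bx,\bx)}<\infty$ we have
$$f(\bx)=\langle f,K_\bx\rangle_K,\qquad\|K_\bx\|_K\le\kappa,\qquad
|f(\bx)|\le\kappa\|f\|_K.$$
The space $L^2$ is taken with respect to the law of $\bx$. The formula
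$L_Kf=\bE[f(\bx)K_\bx]$ maps $L^2$ into $\calH_K$ and defines a positive
operator on each of these spaces. Let $\tau_i$ be its eigenvalues on $L^2$ and
$\phi_i$ the corresponding orthonormal eigenfunctions. Its sample version on
$\calH_K$ is $\hat Lf=\frac1n\sum_{i=1}^nf(\bx_i)K_{\bx_i}$, which is written
$\frac1nS^*S$ in \cite{wu}.

The regularization kernel network and its corrections are given by
$\hat f_0=0$ and
$$\hat f=(\lambda I+\hat L)^{-1}\,\frac1n\sum_{i=1}^ny_iK_{\bx_i},\qquad
\hat f_k=\hat f+\lambda(\lambda I+\hat L)^{-1}\hat f_{k-1}.$$
Again $\hat f_1=\hat f$, and $\hat f_2$ is the corrected estimator
$\hat f^\sharp$ of \cite{wu}. Put
$$b_{K,k}(n,\lambda)=\|\bE[\hat f_k]-f^*\|_{L^2},\qquad
v_{K,k}(n,\lambda)=\bE\left[\|\hat f_k-\bE[\hat f_k]\|_{L^2}^2\right].$$
We do not assume that $f^*$ belongs to $\calH_K$.

\begin{theorem}\label{thm:rkn}
Suppose $\kappa<\infty$ and $\bE[y^2]\le M^2$. For every $\lambda>0$ and
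$k\ge1$ the following hold.
\begin{enumerate}
\item[{\rm(i)}] As $n\to\infty$, $\bE[\hat f_k]$ tends in $\calH_K$ to
$f_k=\sum_{j=1}^k\lambda^{j-1}(\lambda I+L_K)^{-j}L_Kf^*$.
\item[{\rm(ii)}] For $f^*=\sum_{i:\tau_i\ne0}\alpha_i\phi_i$ we have
$$\lim_{n\to\infty}b_{K,k}(n,\lambda)
=\sqrt{\sum_{i:\tau_i\ne0}
\frac{\lambda^{2k}\alpha_i^2}{(\lambda+\tau_i)^{2k}}}.$$
\item[{\rm(iii)}] For every $n\ge1$,
\begin{equation}\label{eq:main}
v_{K,k}(n,\lambda)\le\bE\left[\|\hat f_k-f_k\|_{L^2}^2\right]
\le k^2M^2\left(\frac{\kappa^2}{n\lambda}
+\frac{8\kappa^4}{n^2\lambda^2}\right).
\end{equation}
\end{enumerate}
\end{theorem}

The cases $k=1$ and $k=2$ contain Theorems 6 and 7 of \cite{wu}, which assume
$|y|\le M$. Indeed $f_2=(\lambda I+L_K)^{-2}(2\lambda I+L_K)L_Kf^*$, and the
right side of \eqref{eq:main} equals
$$\frac{k^2M^2}{n^{3/2}\lambda^2}
\left(\kappa^2\sqrt n\,\lambda+\frac{8\kappa^4}{\sqrt n}\right).$$
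This is $O(n^{-3/2}\lambda^{-2})$ whenever $\sqrt n\,\lambda$ is bounded.
Wu obtains that order when $n\lambda\to\infty$ and $\sqrt n\,\lambda\to0$, and
in this range \eqref{eq:main} has the strictly smaller order
$(n\lambda)^{-1}$. For all $n$ and $\lambda$, the bound \eqref{eq:main} is also
below the explicit bounds reached in the proofs of those two theorems.

Two comments on the wording of \cite{wu} are needed. First, the conditions on
$\lambda$ appear in Theorem 6 and at the end of the proof of Theorem 7, but not
in the statement of the latter. They cannot simply be dropped; see
Section \ref{sec:conclusion}. Second, we read $\hat f^\sharp$ for $\hat f$ in
Theorem 7(i), and we define the bias and variance of $\hat f^\sharp$ in the
same way as those of $\hat f$, as the proof there does.

\section{Proof of Theorem \ref{thm:rkn}}
\label{sec:pf2}

We use Lemma \ref{lem:compare} with $\calH=\calH_K$ and three measures: the law
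$\rho$ of $(K_\bx,y)$, and
$$\hat\rho=\frac1n\sum_{i=1}^n\delta_{(K_{\bx_i},y_i)},\qquad
\hat\rho^-=\frac1n\sum_{i=2}^n\delta_{(K_{\bx_i},y_i)}.$$
We have $A_\rho=\lambda I+L_K$, $A_{\hat\rho}=\lambda I+\hat L$ and
$\int tu\,d\rho=L_Kf^*$. So \eqref{eq:normal} gives $f_j^\rho=f_j$ and
$f_j^{\hat\rho}=\hat f_j$. Write
$$e=\hat f_k-f_k,\qquad e^-=f_k^{\hat\rho^-}-f_k.$$

\begin{proof}[\bf Proof of Theorem \ref{thm:rkn}]
We first compare $\mu=\rho$ with $\nu=\hat\rho$. The vector $G_{\hat\rho}(f_j)$
is the average of $n$ independent copies of $\xi=(y-f_j(\bx))K_\bx$. Here
$\bE[\xi]=G_\rho(f_j)$, and $\rms{\xi}\le\kappa M$ by \eqref{eq:res}. Hence
Lemma \ref{lem:compare} and \eqref{eq:mean} give
$\rms{A_{\hat\rho}e}\le k\kappa M/\sqrt n$. Since $e$ does not depend on the
order of the observations, the variables $e(\bx_i)$ all have the same law.
Taking expectations in \eqref{eq:A}, we obtain
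\begin{equation}\label{eq:in}
\lambda^2\,\bE\left[\|e\|_K^2\right]+2\lambda\,\bE\left[e(\bx_1)^2\right]
\le\frac{k^2\kappa^2M^2}{n}.
\end{equation}
In particular $\|\bE[\hat f_k]-f_k\|_K\le k\kappa M/(\lambda\sqrt n)$, which
proves (i).

It follows that $b_{K,k}(n,\lambda)\to\|f_k-f^*\|_{L^2}$. Read in $L^2$,
equation \eqref{eq:normal} says that
$(\lambda I+L_K)(f_k-f^*)=\lambda(f_{k-1}-f^*)$. Thus
$f_k-f^*=-\lambda^k(\lambda I+L_K)^{-k}f^*$, and Parseval's identity gives
(ii).

For (iii) we compare $\mu=\hat\rho$ with $\nu=\hat\rho^-$. In this case
$$G_{\hat\rho}(\hat f_j)-G_{\hat\rho^-}(\hat f_j)
=\frac1n\big(y_1-\hat f_j(\bx_1)\big)K_{\bx_1}.$$
By symmetry and \eqref{eq:res},
$$\bE\left[(y_1-\hat f_j(\bx_1))^2\right]
=\bE\left[\frac1n\sum_{i=1}^n(y_i-\hat f_j(\bx_i))^2\right]
\le\bE[y^2]\le M^2.$$
So Lemma \ref{lem:compare} and \eqref{eq:A} give
$\rms{e-e^-}\le k\kappa M/(n\lambda)$, with $e-e^-$ viewed in $\calH_K$.
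Therefore, for any random point $\mathbf z$ of $\calX$, whether or not it
depends on the sample,
\begin{equation}\label{eq:out}
\rms{e(\mathbf z)-e^-(\mathbf z)}\le\eta:=\frac{k\kappa^2M}{n\lambda}.
\end{equation}

Now let $\bx$ be independent of the sample. The function $e^-$ does not involve
the first observation, so $e^-(\bx)$ and $e^-(\bx_1)$ have the same law. Using
\eqref{eq:out} twice and then \eqref{eq:in}, we get
$$\rms{e(\bx)}\le\rms{e^-(\bx)}+\eta=\rms{e^-(\bx_1)}+\eta
\le\rms{e(\bx_1)}+2\eta
\le\frac{k\kappa M}{\sqrt{2n\lambda}}+\frac{2k\kappa^2M}{n\lambda}.$$
The square of the left side is $\bE[\|e\|_{L^2}^2]$. With
$(a+b)^2\le2a^2+2b^2$ this is the second inequality in \eqref{eq:main}. The
first is \eqref{eq:bv} in the space $L^2$.
\end{proof}

\section{Conclusions and discussions}
\label{sec:conclusion}

All four theorems of \cite{wu} follow from Lemma \ref{lem:compare} and second
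moments. The correction needs no analysis of its own, because each further step
only adds one term to the sum in the lemma, and by \eqref{eq:res} all terms
obey the same bound.

The order $(n\lambda)^{-1}$ in \eqref{eq:main} cannot be improved by a bound
that depends on the problem only through $\kappa$ and $M$. To see this, let
$\bx$ be uniform on $\{1,\ldots,d\}$, let $K(\bx,\bx')$ be $1$ if $\bx=\bx'$
and $0$ otherwise, and let $y$ be a uniform random sign independent of $\bx$.
Then $\kappa=M=1$ and $\bE[\hat f_k]=0$. Take $\lambda=1/d$. If $N$ is the
number of observations with $\bx_i=1$ and $Z$ is the sum of their responses,
then
$$\hat f_k(1)=\frac{Z}{N+n\lambda}\sum_{j=0}^{k-1}
\left(\frac{n\lambda}{N+n\lambda}\right)^j,\qquad\bE[Z^2|N]=N.$$
Let $N'$ be binomial with parameters $n-1$ and $\lambda$. By the symmetry among
the $d$ points and Jensen's inequality,
$$v_{K,k}(n,\lambda)\ge\bE\left[\frac{N}{(N+n\lambda)^2}\right]
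=\bE\left[\frac{n\lambda}{(1+N'+n\lambda)^2}\right]
\ge\frac{n\lambda}{(1+2n\lambda)^2}.$$
This is at least $1/(9n\lambda)$ when $n\lambda\ge1$. Keeping $d$ fixed and
letting $n\to\infty$, we also see that the variance need not be
$O(n^{-3/2}\lambda^{-2})$ for fixed $\lambda$. So that form of the bound
requires a restriction on $\lambda$, such as the one imposed in the proof in
\cite{wu}, whereas \eqref{eq:main} holds without any.

\end{document}
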